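\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dsum}{\mathop{{\sum}'}}

\title{Sharp Consistency Conditions and Optimal Rates for Estimating the Skewness of Partial Sums of Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a necessary and sufficient bandwidth condition for the consistency of the block estimator of the $k$th cumulant of partial sums of short and long memory linear processes. It holds for every $k\ge3$ and requires only $k$ finite moments. For the skewness estimator of Nasari and Ould-Haye, this lowers the moment assumption from six to three. It also shows that their bandwidth condition is exact when the memory parameter satisfies $d<1/3$, and must be strengthened when $d\ge1/3$. We then construct a different estimator of the scaled skewness and prove that it attains the minimax rate over semiparametric classes of any positive smoothness, with $d$ unknown and without invertibility. Under short memory and smoothness at least $1/2$, the same estimator is $\sqrt n$-consistent.
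\end{abstract}

\section{Introduction}
The skewness of a partial sum governs the leading error of its normal approximation (cf. Nasari and Ould-Haye (2019) for linear processes). Under dependence it is not determined by the marginal skewness, whose estimation is studied in Bai and Ng (2005) and, for long memory, in Boutahar (2010). Nasari and Ould-Haye (2020) proposed a third order analogue of the long run variance estimator of Abadir \textit{et al} (2009). Their Theorem 2 states that it is consistent for all $0\le d<1/2$, provided the innovations have six moments and the bandwidths are $o(\sqrt n)$. It gives no rate. For weakly dependent series with summable cumulants, the corresponding problem is that of estimating a polyspectrum, and $q^{k-1}=o(n)$ is the classical condition on the bandwidth $q$ at order $k$ (cf. Brillinger and Rosenblatt (1967), Berg and Politis (2009)). That theory does not cover long memory or minimal moments.

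This paper improves the theorem of Nasari and Ould-Haye in two ways. First, we find the exact range of consistent bandwidths at every order, assuming only the moment that defines the quantity being estimated. The range changes form at $d=1/2-1/(2k)$. In particular, their theorem does not hold as stated for $d\ge1/3$. Second, we determine how fast the skewness can be estimated by any method. The main step is an estimator of the skewness of the unobserved innovations which converges faster than any estimator of $d$ can do uniformly over the same class. Earlier work on innovation cumulants includes Fragkeskou and Paparoditis (2016), for the fourth cumulant. For inference from higher order spectra in noninvertible ARMA models, see Velasco and Lobato (2018).

Section 2 fixes the model. Section 3 contains the consistency criterion (Theorem 1), and Section 4 the new estimator and its optimality (Theorems 2 and 3). Section 5 gives two illustrations. All proofs are in Section 6.

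\section{Cumulants of partial sums of linear processes}
We observe $X_1,\dots,X_n$, where
\begin{equation}\label{model}
X_t=\mu+\sum_{i=0}^\infty a_i\e_{t-i}
\end{equation}
and the $\e_i$ are i.i.d. with mean $0$ and variance $1$. The scale is absorbed in the $a_i$, and $a_i=0$ for $i<0$. Let $\kappa_k$ be the $k$th cumulant of $\e_1$, let $\eta=\kappa_3$, and let $S_n=X_1+\dots+X_n$. In this section and the next we assume that
\begin{equation}\label{A}
\begin{aligned}
&\text{either }d=0,\quad \textstyle\sum|a_i|<\infty,\quad m:=\sum a_i>0,\\
&\text{or }0<d<1/2,\quad a_i\sim m\,d\,i^{d-1}\text{ for some }m>0.
\end{aligned}
\end{equation}
The case $m<0$ reduces to this one by changing the signs of all $a_i$ and $\e_i$.

Put $g_d(x)=x^d$ for $0<x\le1$, $g_d(x)=x^d-(x-1)^d$ for $x>1$, and
\[
I_k(d)=\int_0^\infty g_d^k=\frac1{1+kd}+\int_0^\infty\big((1+x)^d-x^d\big)^k dx .
\]
If $k\ge2$ and $\E|\e_1|^k<\infty$, then
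\begin{equation}\label{limit}
\cS_{k,n}:=n^{-1-kd}\,\mathrm{cum}_k(S_n)\to\cS_k:=\kappa_km^kI_k(d).
\end{equation}
This is the computation behind Theorem 1 of Nasari and Ould-Haye (2020), and we recall it in Lemma \ref{weights}. It gives their formula for the skewness $\beta_n=\mathrm{cum}_3(S_n)/\mathrm{Var}(S_n)^{3/2}$, namely
\[
\sqrt n\,\beta_n\to\eta K(d),\qquad K(d):=I_3(d)/I_2(d)^{3/2}.
\]

\section{A necessary and sufficient condition for consistency}
For a bandwidth $q=q_n$, let $\hat\kappa_k$ be the $k$th cumulant of the empirical distribution of the block sums $X_{t-q+1}+\dots+X_t$, $q\le t\le n$. Define
\[
\widehat\cS_k=q^{-1-kd}\hat\kappa_k,\qquad
\rho_k^2=\frac qn\sum_{1\le l\le n/q}l^{-k(1-2d)},\qquad
\Lambda_k=q^{k/2-1}\rho_k .
\]

\begin{thm}\label{T1}
Assume \eqref{A}. Let $k\ge3$, $\E|\e_1|^k<\infty$, $q\to\infty$ and $q=o(n)$. Then
\begin{equation}\label{main}
\widehat\cS_k-\cS_{k,q}=\Lambda_kW_n+o_P(1+\Lambda_k),
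\end{equation}
where $(W_n)$ is tight and none of its weak limit points is a constant. If $\E\e_1^{2k}<\infty$, the remainder is $o_P(\Lambda_k)$.

Consequently, with $\theta=k(1-2d)$, we have $\widehat\cS_k-\cS_{k,n}=o_P(1)$ if and only if
\begin{equation}\label{cond}
\begin{cases}
q^{k-1}=o(n),&\text{if }\theta>1,\\
q^{k-1}\log(n/q)=o(n),&\text{if }\theta=1,\\
q^{k-2+\theta}=o(n^\theta),&\text{if }\theta<1.
\end{cases}
\end{equation}
\end{thm}

The estimator of Nasari and Ould-Haye is
\begin{align*}
\overline\cS_3={}&q_1^{-3d}\overline\Delta(0)+3q_2^{-3d}\sum_{h=1}^{q_2}\Big(1-\frac h{q_2}\Big)\overline\Delta(h)\\
&+6q_3^{-3d}\sum_{h=1}^{q_3-1}\sum_{h'=1}^{q_3-h}\Big(1-\frac{h+h'}{q_3}\Big)\overline\Delta(h,h').
\end{align*}
Here, with $\tilde X_j=X_j-\bar X$ for $1\le j\le n$ and $\tilde X_j=0$ otherwise,
\[
\overline\Delta(h)=\frac1n\sum_j(\tilde X_j^2\tilde X_{j+h}+\tilde X_j\tilde X_{j+h}^2),\qquad
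\overline\Delta(h,h')=\frac1n\sum_j\tilde X_j\tilde X_{j+h}\tilde X_{j+h+h'}
\]
for $h,h'\ge1$. We take $\overline\Delta(0)=n^{-1}\sum_j\tilde X_j^3$, so that the diagonal is counted once.

\begin{corollary}\label{C1}
Assume \eqref{A} and $\E|\e_1|^3<\infty$. Let $q_1,q_2,q_3\to\infty$, and suppose that either $q_i^2=o(n)$ for all $i$, or $q_1=q_2=q_3=o(n)$. Then $\overline\cS_3-\cS_{3,n}=o_P(1)$ if and only if
\[
q_3=\begin{cases}
o(n^{1/2}),&\text{if }0\le d<1/3,\\
o\big((n/\log n)^{1/2}\big),&\text{if }d=1/3,\\
o\big(n^{(3-6d)/(4-6d)}\big),&\text{if }1/3<d<1/2.
\end{cases}
\]
\end{corollary}

\begin{Rem}
The variance of $\overline\cS_3$ involves products of two triples of innovations. The proof in Nasari and Ould-Haye (2020) does not estimate the terms in which each member of one triple is paired with a member of the other. These terms produce the restriction for $d\ge1/3$.
\end{Rem}

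\begin{corollary}\label{C2}
Under the assumptions of Theorem \ref{T1}, the statistic $q^{k/2-1}\hat\kappa_k/\hat\kappa_2^{k/2}$, which does not involve $d$, converges in probability to
\[
\lim_{n\to\infty} n^{k/2-1}\frac{\mathrm{cum}_k(S_n)}{\mathrm{Var}(S_n)^{k/2}}=\kappa_k\frac{I_k(d)}{I_2(d)^{k/2}}
\]
if and only if \eqref{cond} holds. Any $q\to\infty$ with $\log q=o(\log n)$ satisfies \eqref{cond} for all $k$ and $d$.
\end{corollary}

\section{A rate optimal estimator for the skewness of partial sums}
To discuss rates we replace \eqref{A} by a quantitative assumption. Fix $s>0$, $L\ge10$ and $0<\bar d<1/2$. Let $\mathcal P=\mathcal P(s,L,\bar d)$ be the class of processes \eqref{model} with $\E\e_1^6\le L$ and
\[
\sum_{i\ge0}a_iz^i=(1-z)^{-d}\Psi(z),\qquad 0\le d\le\bar d,
\]
where $\Psi(z)=\sum_{j\ge0}\psi_jz^j$ satisfies $\sum(1+j)^s|\psi_j|\le L$ and $\Psi(1)\ge1/L$. The function $\Psi$ may have zeros in the closed unit disc, and $\e_1$ need not have a density. For every $s$, a causal FARIMA process with $0\le d\le\bar d$, six moments and $\Psi(1)>0$ belongs to $\mathcal P$ when $L$ is large. Put
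\[
s_*=\min(s,1/2),\qquad \tau_n=n^{-s/(2s+1)},
\]
and note that $\tau_n^2\le n^{-s_*}=o(\tau_n)$. We estimate the two factors of $\eta K(d)$ separately.

To estimate $\eta$, fix an integer $\ell$, let $M=\lfloor n/5\rfloor$, and put
\[
U_t=\sum_{i=0}^{\ell-1}X_{t-i}-\frac1\ell\sum_{i=0}^{\ell^2-1}X_{t-i}.
\]
For $i=1,2$ and $h\in\mathbb Z^2$ with $|h|:=\max(|h_1|,|h_2|)\le\sqrt n$, define
\[
\hat c_i(h)=\frac1M\sum_{t=(2i-1)M+1}^{2iM}U_tU_{t+h_1}U_{t+h_2},\qquad
\hat\gamma(l)=\frac1M\sum_{t=M+1}^{2M}U_tU_{t+l},
\]
\[
\hat Q(H)=\sum_{|h|\le H}\hat c_1(h)\hat c_2(h),\qquad
\hat G=\sum_{|l|\le\sqrt n}\hat\gamma(l)^3 .
\]
Let $\hat H$ be the largest power of two not exceeding $\max\{1,\sqrt n\min(1,|\hat c_1(0)|)\}$. With $\mathrm{sgn}(0)=1$, set
\[
\hat\eta=\mathrm{sgn}(\hat c_1(0))\,\big|\hat Q(\hat H)/\hat G\big|^{1/2}.
\]

To estimate $d$, let $J=\lfloor s\rfloor+1$ and let $B$ be the backshift operator. Let $\hat V(q)$ be the average over $n/2<t\le n$ of the squares of
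\[
Y_t^{(q)}=(1-B^q)(1+B+\dots+B^{q-1})^JX_t .
\]
Define weights by $\sum_{i=0}^J\omega_iz^i=(z-1)\prod_{l=1}^{J-1}(z-2^{-l})/(1-2^{-l})$. With $q=\lceil n^{1/(2s+1)}\rceil$, let $\hat d$ be the point of $[0,\bar d]$ nearest to
\[
\frac12\Big(1+\sum_{i=0}^J\omega_i\log_2\hat V(2^iq)\Big)-J .
\]
Either estimator is set to $0$ when its formula is undefined.

\begin{thm}\label{T2}
There is $\ell_0=\ell_0(s,L,\bar d)$ such that, for every fixed $\ell\ge\ell_0$ and uniformly over $\mathcal P$,
\[
\hat\eta-\eta=O_P(n^{-s_*}),\qquad
\hat\eta K(\hat d)-\sqrt n\,\beta_n=O_P\big(n^{-s_*}+d\,|\eta|\,\tau_n\big).
\]
In particular, the error of $\hat\eta K(\hat d)$ is always $O_P(\tau_n)$. It is $O_P(n^{-1/2})$ when $d=0$ and $s\ge1/2$.
\end{thm}

Here $\xi_n=O_P(\delta_n)$ uniformly means that $\limsup_n\sup_{\mathcal P}P(|\xi_n|>A\delta_n)\to0$ as $A\to\infty$. Neither of the last two rates can be improved.

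\begin{thm}\label{T3}
Let $0\le d_1<d_2\le\bar d$. There is $c>0$ such that, for all large $n$ and every estimator $T_n=T_n(X_1,\dots,X_n)$,
\begin{align*}
\sup_{\mathcal P,\ d_1\le d\le d_2}P\big(|T_n-\sqrt n\beta_n|\ge c\,\tau_n\big)&\ge1/4,\\
\sup_{\mathcal P,\ d=0}P\big(|T_n-\sqrt n\beta_n|\ge c\,n^{-1/2}\big)&\ge1/4.
\end{align*}
\end{thm}

\begin{Rem}
The identity \eqref{bico} on which $\hat\eta$ rests is an integrated form of the constancy of the bicoherence of a linear process (cf. Subba Rao and Gabr (1980)). Sums of cubed sample autocovariances appear in Lobato and Velasco (2004), and sample splitting is a standard device for quadratic functionals (cf. Bickel and Ritov (1988)). The random cutoff $\hat H$ is what preserves the rate as $\eta$ approaches $0$.

The rate $\tau_n$ for the memory parameter itself is well known (cf. Giraitis \textit{et al} (1997), Andrews and Sun (2004)), and $\hat d$ is a bias corrected wavelet log-regression (cf. Moulines \textit{et al} (2007)). We claim no novelty for that rate, and prove the versions needed for the class $\mathcal P$.
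\end{Rem}

\begin{Rem}
The estimator uses $s$, $L$ and $\bar d$, but not whether the memory is short or long. If $d$ is known and $s\ge1/2$, then $\hat\eta K(d)$ is $\sqrt n$-consistent under long memory as well. We do not claim that the rate $n^{-s}$, obtained at $d=0$ for $s<1/2$, is optimal.
\end{Rem}

\section{Illustrations}
For a FARIMA$(0,0.4,0)$ process, Corollary \ref{C1} requires $q_3=o(n^{3/8})$. The choice $q_1=q_2=q_3=\lceil n^{2/5}\rceil$ satisfies $q_i^2=o(n)$ and is inconsistent, even with Gaussian innovations. The rule $q_1=q_2=\lceil n^{0.2}\rceil$, $q_3=\lceil n^{0.1}\rceil$ suggested by Nasari and Ould-Haye is consistent exactly when $d<13/27$, which includes the values in their simulations.

Next let $X_t=\e_t+\e_{t-1}$, with $\eta\ne0$ and $\E\e_1^6<\infty$. Then
\[
\sqrt q\,\beta_q=\eta\sqrt q\,\frac{8q-6}{(4q-2)^{3/2}}=\eta\Big(1-\frac3{32q^2}+O(q^{-3})\Big).
\]
By Theorem \ref{T1}, and \eqref{reduction} below for $k=2$, the error of the skewness estimator of Corollary \ref{C2} is
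\[
\Lambda_3\big(W_n/8+o_P(1)\big)-\frac{3\eta+o(1)}{32q^2},\qquad \Lambda_3\asymp q/\sqrt n .
\]
Since $W_n$ has no constant limit point, this is not $o_P(n^{-1/3})$ for any $q\to\infty$ with $q=o(n)$. The estimator of Theorem \ref{T2}, with any $s\ge1/2$, has error $O_P(n^{-1/2})$.

\section{Proofs}
All the estimators are location invariant, so we take $\mu=0$. The letters $c,C$ denote positive constants, and $\dsum$ is a sum over distinct indices. The symbol $\|\cdot\|_p$ is the $\ell^p$ norm of a sequence or the $L^p$ norm of a function or random variable. Put
\[
b_j=b_j^{(q)}=a_j+a_{j-1}+\dots+a_{j-q+1},\qquad R_v(h)=\sum_j|v_jv_{j+h}| .
\]
A block sum of length $q$ ending at $t$ equals $\sum_jb_j\e_{t-j}$, so $\cS_{k,q}=\kappa_kq^{-1-kd}\sum_jb_j^k$.

\subsection{Proof of Theorem \ref{T1}}
Let $N=n-q+1\sim n$, $w_j=q^{-d-1/2}b_j$, $Z_t=\sum_jw_j\e_{t-j}$ and $\gamma_Z(h)=\E Z_0Z_h$. By stationarity we may index the blocks by $0\le t<N$. Note that $\rho_r^2\ge q/n$ and that
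\begin{equation}\label{rho}
\rho_r^2\asymp(q/n)^{\min\{1,\,r(1-2d)\}},
\end{equation}
with an extra factor $\log(n/q)$ when $r(1-2d)=1$. Thus \eqref{cond} means that $\Lambda_k\to0$.

\begin{lemma}\label{weights}
Under \eqref{A}, the limit \eqref{limit} holds, and $\sum_j|w_j|^p\le Cq^{1-p/2}$ for $p\ge2$. Moreover, for $r\ge1$, $k\ge2$ and large $n$,
\[
\frac1N\sum_{|h|<N}R_w(h)^r\le C\rho_r^2,\qquad
\frac1N\sum_{|h|<N}\Big(1-\frac{|h|}N\Big)\gamma_Z(h)^k\ge c\rho_k^2 .
\]
\end{lemma}

\begin{proof}
Let $d=0$. Then $\|b\|_\infty\le C$ and $\|b\|_1\le Cq$, so $R_w\le C$ and $\sum_hR_w(h)\le Cq$. The upper bounds follow. Also
\[
\sum_j|b_j-m1_{[0,q)}(j)|\le2\sum_i|a_i|\min(i,q)=o(q).
\]
This gives \eqref{limit} and $\sum_h|\gamma_Z(h)-m^2(1-|h|/q)_+|=o(q)$, and hence the lower bound.

Let $d>0$. Then $|b_j|\le Cq(q+j)^{d-1}$ for $j\ge0$, and $q^{-d}b_{\lfloor qx\rfloor}\to mg_d(x)$ for almost every $x>0$. Dominated convergence gives \eqref{limit}. Comparison with integrals gives the bound on $\sum|w_j|^p$ and $R_w(h)\le C(1+|h|/q)^{2d-1}$.

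For large $q$ we have $b_j\ge cq(q+j)^{d-1}$ when $j\ge q$, and $b_j\ge0$ outside a fixed finite set. For $h\ge0$, the negative terms of $\sum_jb_jb_{j+h}$ therefore total at most $Cq(q+h)^{d-1}$ in absolute value. The terms with $j\ge q+h$ total at least $cq^2(q+h)^{2d-1}$. Hence $\gamma_Z(h)\ge c(1+|h|/q)^{2d-1}$ for large $q$. Summing over $h$ completes the proof.
\end{proof}

\begin{lemma}\label{multi}
Let $f_1(\e_1),\dots,f_l(\e_1)$ be centered, and square integrable except possibly for the first. Put
\[
T=\frac1N\sum_{t=0}^{N-1}\dsum_{j_1,\dots,j_l}\ \prod_{i=1}^lv^{(i)}_{t-j_i}f_i(\e_{j_i}),\qquad
D=\|v^{(1)}\|_1\prod_{i\ge2}\|v^{(i)}\|_2 .
\]
(i) If $\E f_1(\e_1)^2<\infty$, then
\[
\E T^2\le\frac{C\,\E f_1(\e_1)^2}N\sum_{|h|<N}\prod_iR_{v^{(i)}}(h)\le\frac{C\,\E f_1(\e_1)^2}ND^2 ,
\]
where $C$ depends only on $l,f_2,\dots,f_l$ and the law of $\e_1$.

\noindent(ii) If $\E|f_1(\e_1)|^\alpha<\infty$ for some $1\le\alpha<2$, then $\E|T|\le o(N^{1/\alpha-1})D$, uniformly in the weights.
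\end{lemma}

\begin{proof}
Products over different index sets are orthogonal. So
\[
\E T^2\le l!\prod_i\E f_i(\e_1)^2\sum_jF(j)^2,\qquad F(j)=\frac1N\sum_t\prod_iv^{(i)}_{t-j_i}.
\]
Expanding the square gives (i), since $\sum_hR_v(h)=\|v\|_1^2$ and $R_v\le\|v\|_2^2$.

For (ii), write $f_1=f'+f''$, where $f'$ is $f_11\{|f_1|\le N^{1/\alpha}\}$ minus its mean. By dominated convergence, $\E f'(\e_1)^2=o(N^{2/\alpha-1})$ and $\E|f''(\e_1)|=o(N^{1/\alpha-1})$. Apply (i) to $f'$. For $f''$, use the triangle inequality in $t$ and $j_1$. The remaining sum over $j_2,\dots,j_l$ is independent of $\e_{j_1}$ and has $L^2$ norm at most $C\prod_{i\ge2}\|v^{(i)}\|_2$.
\end{proof}

\emph{Step 1: reduction to multilinear forms.} This step holds for all $k\ge2$. It uses the Appell expansion of a linear process (cf. Avram and Taqqu (1987)). Working with formal power series modulo $z^{k+1}$, define polynomials $P_p$ and random variables $A_r$ by
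\[
\frac{e^{zx}}{\E e^{z\e_1}}=\sum_{p\ge0}P_p(x)z^p,\qquad
\frac{N^{-1}\sum_te^{zZ_t}}{\E e^{zZ_0}}=1+\sum_{r\ge1}A_r\frac{z^r}{r!}.
\]
Then $P_1(x)=x$, $P_p$ has degree $p$, and $\E P_p(\e_1)=0$ for $1\le p\le k$. Let
\[
\mathcal C_k(x_1,\dots,x_k)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{I\in\pi}x_{|I|},
\]
where $\pi$ runs over the partitions of $\{1,\dots,k\}$. Taking logarithms in the definition of $A_r$ gives
\[
\widehat\cS_k-\cS_{k,q}=q^{k/2-1}\mathcal C_k(A_1,\dots,A_k).
\]
By independence, $e^{zZ_t}/\E e^{zZ_t}=\prod_j\sum_pP_p(\e_j)(w_{t-j}z)^p$. Therefore
\[
\frac{A_r}{r!}=\sum_{l=1}^r\frac1{l!}\sum_{\substack{p_1+\dots+p_l=r\\p_i\ge1}}T_{p_1,\dots,p_l},
\]
where $T_{p_1,\dots,p_l}$ is the form of Lemma \ref{multi} with $v^{(i)}=w^{p_i}$ and $f_i=P_{p_i}$. This is an algebraic identity when finitely many $w_j$ are nonzero. It extends to all $w$, because the truncated $Z_t$ converge in $L^k$ and the truncated forms converge in $L^1$ by Lemma \ref{multi}.

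Write $\Xi_r=T_{1,\dots,1}$, with $r$ ones. The two lemmas give $\|\Xi_r\|_2\le C\rho_r$. In any other term, order the parts so that $p=p_1\ge2$ is the largest. Then $p_i\le k/2$ for $i\ge2$, so Lemma \ref{multi} applies, with $D\le Cq^{1-p/2}$. If $p\le k/2$, or if $\E\e_1^{2k}<\infty$, the term is $O_P(n^{-1/2})=o_P(\rho_k)$. If $p>k/2$, take $\alpha=k/p$. The $L^1$ norm of the term is then of smaller order than
\[
q^{1-p/2}n^{p/k-1}=q^{1-k/2}(q^{1/2}n^{-1/k})^{k-p}\le q^{1-k/2}+q^{1-k/4}n^{-1/2}\le q^{1-k/2}+\rho_k .
\]
Thus $A_r=\Xi_r+o_P(q^{1-k/2}+\rho_k)$ for every $r\le k$. Since $\mathcal C_k$ is Lipschitz on bounded sets,
\begin{equation}\label{reduction}
\widehat\cS_k-\cS_{k,q}=q^{k/2-1}\mathcal C_k(\Xi_1,\dots,\Xi_k)+o_P(1+\Lambda_k),
\end{equation}
and the remainder is $o_P(\Lambda_k)$ if $\E\e_1^{2k}<\infty$. This is \eqref{main} with $W_n=\mathcal C_k(\Xi_1,\dots,\Xi_k)/\rho_k$.

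\emph{Step 2: the case $\theta\ge1$.} By \eqref{rho}, $\rho_{r_1}\cdots\rho_{r_l}=o(\rho_k)$ whenever $l\ge2$ and $r_1+\dots+r_l=k$. Indeed, if $\theta>1$ then $\sum_i\min\{1,r_i(1-2d)\}>1$. If $\theta=1$, the squared product is of order $q/n$, while $\rho_k^2$ carries the logarithm. Hence $W_n=\Xi_k/\rho_k+o_P(1)$.

Let $F_r(j)=N^{-1}\sum_t\prod_{i=1}^rw_{t-j_i}$, so that $\E\Xi_k^2=k!\dsum F_k(j)^2$. The unrestricted sum of $F_k(j)^2$ is the last sum in Lemma \ref{weights}, and so is at least $c\rho_k^2$. The terms with a repeated index contribute at most $CN^{-1}\sum_hR_{w^2}(h)\le C/N$. Thus $\E\Xi_k^2\asymp\rho_k^2$.

Burkholder's and Minkowski's inequalities give $\|\sum D_j\|_3^2\le C\sum\|D_j\|_3^2$ for martingale differences $D_j$. Applying this $k$ times, each time to the largest remaining index, gives $\|\Xi_k\|_3\le C\|\Xi_k\|_2$. So $\Xi_k/\rho_k$ is centered and bounded in $L^3$, and its variance is bounded below. It is therefore tight, and each of its limit points has positive variance.

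\emph{Step 3: the case $\theta<1$.} Here $d>0$. For $t\ne x$,
\[
(N/q)^{1/2-d}N^{1/2}w_{\lfloor Nt\rfloor-\lceil Nx\rceil}\to md\,(t-x)_+^{d-1},
\]
where $y_+^{d-1}=y^{d-1}1_{\{y>0\}}$. By the bound on $b_j$ in Lemma \ref{weights}, the left side is at most $C(t-x)_+^{d-1}$ in absolute value. Put
\[
f_r(x)=\int_0^1\prod_{i=1}^r(t-x_i)_+^{d-1}dt .
\]
For $r\le k$ we have $\|f_r\|_2^2=C\int_0^1\int_0^1|t-t'|^{r(2d-1)}dt\,dt'<\infty$. By dominated convergence,
\[
(N/q)^{r(1/2-d)}N^{r/2}F_r(\lceil Nx_1\rceil,\dots,\lceil Nx_r\rceil)\to(md)^rf_r(x)\quad\text{in }L^2(\mathbb R^r).
\]
It follows that the variables $(N/q)^{r(1/2-d)}\Xi_r$, $r\le k$, converge jointly in law to $(md)^r\mathcal I_r(f_r)$, where $\mathcal I_r$ is the multiple Wiener--It\^o integral. This is the argument of Surgailis (1982). One approximates each $f_r$ in $L^2$ by linear combinations of indicators of products of disjoint intervals. For these the claim is the multivariate central limit theorem, and the approximation error is controlled by $\E(\dsum F(j)\e_{j_1}\cdots\e_{j_r})^2\le r!\sum F(j)^2$.

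Since $\rho_k\asymp(q/N)^{k(1/2-d)}$, it remains to show that $\mathcal C_k(\mathcal I_1(f_1),\dots,\mathcal I_k(f_k))$ is not constant. By the product formula, its component in the $k$th Wiener chaos has the symmetric kernel
\[
\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{I\in\pi}f_{|I|}(x_I),
\]
which is continuous on $(-\infty,0)^k$. Evaluate it at $x_1=\dots=x_k=-y$ and let $y\downarrow0$. The quantity $y^{r(1-d)}f_r(-y,\dots,-y)$ is of exact order $y$ for $r\ge2$, and $y^{1-d}$ for $r=1$. After multiplication by $y^{k(1-d)}$, the partition with one block is of exact order $y$, and every other partition gives $O(y^{2-2d})=o(y)$. So the kernel is nonzero on an open set, and the limit is not constant.

\emph{Step 4: conclusion.} By \eqref{limit}, $\cS_{k,q}-\cS_{k,n}\to0$. If $\Lambda_k\to0$, then \eqref{main} gives consistency. Otherwise $\Lambda_k\ge c$ along a subsequence. Consistency would force $W_n\to0$ in probability along it, which Steps 2 and 3 exclude. \qed

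\subsection{Proofs of Corollaries \ref{C1} and \ref{C2}}
By \eqref{reduction} with $k=2$, $\widehat\cS_2\to\cS_2>0$ in probability. The statistic of Corollary \ref{C2} equals $\widehat\cS_k/\widehat\cS_2^{k/2}$, so that corollary follows from Theorem \ref{T1}.

For Corollary \ref{C1}, first let $q_1=q_2=q_3=q$. Put $\tilde Z_t=q^{-d-1/2}\sum_{t-q<j\le t}\tilde X_j$ for $1\le t<n+q$. Three indices with range $h$ lie together in $(q-h)_+$ blocks. Hence
\[
\overline\cS_3=q^{1/2}n^{-1}\sum_t\tilde Z_t^3 .
\]
We have $\|\tilde Z_t\|_3\le C$, because $\|S_l\|_3\le C\|S_l\|_2\le Cl^{d+1/2}$. There are $2(q-1)$ incomplete blocks and $\sum_t\tilde Z_t=0$, so the mean of the complete blocks is $O_P(q/n)$. Removing the incomplete blocks and recentering therefore gives
\[
\overline\cS_3-\widehat\cS_3=O_P(q^{3/2}/n)=o_P(\Lambda_3).
\]
So \eqref{main} holds for $\overline\cS_3$, and Step 4 applies.

Now let the bandwidths be different, with $q_i^2=o(n)$. Replacing $q_1$ by $q_3$ changes $\overline\cS_3$ by $o_P(1)$. To replace $q_2$ by $q_3$, it suffices to show that
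\[
\mathcal M(q)=q^{-3d}\sum_{h=1}^q(1-h/q)\overline\Delta(h)
\]
has the same limit in probability for all $q\to\infty$ with $q^2=o(n)$. If $d>1/3$, then $\E|\mathcal M(q)|\le Cq^{1-3d}\to0$. Let $d\le1/3$, and put
\[
V_t=q^{-3d}\sum_{0<|h|<q}(1-|h|/q)X_{t+h}=\sum_jv_j\e_{t-j}.
\]
Since $q^{3d}v+a$ is an average of shifts of $b$, we have $\|v\|_\infty\le Cq^{-2d}$ and $\|v\|_2\le Cq^{1/2}$. By H\"older's inequality, $\mathcal M(q)$ differs from $n^{-1}\sum_{t=1}^nX_t^2V_t$ by $O(q^{1-3d}n^{d-1/2}+q^2/n)=o(1)$ in $L^1$. Moreover,
\begin{align*}
X_t^2V_t-\eta\sum_ja_j^2v_j={}&\big(\|a\|_2^2V_t+2\langle a,v\rangle X_t\big)+\sum_ja_j^2v_j(\e_{t-j}^3-3\e_{t-j}-\eta)\\
&+\dsum_{i,j}(a_i^2v_j+2a_iv_ia_j)(\e_{t-i}^2-1)\e_{t-j}\\
&+\dsum_{i,j,l}a_ia_jv_l\,\e_{t-i}\e_{t-j}\e_{t-l}.
\end{align*}
Average the four terms over $t$. The first gives $O_P(q^{1-3d}n^{d-1/2})$. By Lemma \ref{multi}(ii), the second gives $o_P(1)$ and the third $o_P(q^{1/2}n^{-1/3})$. Applying Lemma \ref{multi}(i) separately to each lag in $V_t$, the fourth has $L^2$ norm at most
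\[
Cq^{1-3d}\Big(\frac1n\sum_{|h|<n}R_a(h)^3\Big)^{1/2}.
\]
The last sum is $O(1)$ for $d<1/3$ and $O(\log n)$ for $d=1/3$. So all four averages tend to zero. Finally, $\sum a_j^2v_j$ tends to $0$ if $d>0$, and to $\sum a_j^2(m-a_j)$ if $d=0$. \qed

\subsection{Proof of Theorem \ref{T2}}
All bounds in this subsection are uniform over $\mathcal P$. We shall use
\begin{equation}\label{binom}
\Big|\binom\alpha j\Big|=\frac\alpha j\prod_{i=1}^{j-1}\Big(1-\frac\alpha i\Big)\le\alpha j^{-1-\alpha},\qquad 0\le\alpha\le1,\ j\ge1.
\end{equation}

\emph{Step 1: deterministic approximations.} Let $m=\Psi(1)/\Gamma(1+d)\ge1/L$ and $g^{(q)}(x)=q^{-d}b^{(q)}_{\lfloor qx\rfloor}$. We claim that, for all $q\ge1$,
\begin{equation}\label{approx}
\|g^{(q)}\|_\infty\le C,\qquad\|g^{(q)}-mg_d\|_2\le Cq^{-s_*}.
\end{equation}
If $\Psi=1$, then $b_j^{(q)}$ equals $\phi_j^{(q)}:=\Phi_j-\Phi_{j-q}$, where $\Phi_j=\Gamma(j+1+d)/(\Gamma(1+d)j!)$ for $j\ge0$ and $\Phi_j=0$ for $j<0$. Log-convexity of $\Gamma$ gives $j^d\le\Gamma(1+d)\Phi_j\le(j+1)^d$. So $\Gamma(1+d)\Phi_{\lfloor y\rfloor}-y^d$ is bounded in both $L^2(0,\infty)$ and $L^\infty(0,\infty)$. This proves \eqref{approx} in this case, with error $Cq^{-d-1/2}$, and shows that $\|\phi^{(q)}\|_2\le Cq^{d+1/2}$.

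In general $b^{(q)}=\psi*\phi^{(q)}$, and $\phi_j^{(q)}-\phi_{j-l}^{(q)}=\phi_j^{(l)}-\phi_{j-q}^{(l)}$. Hence
\[
\|b^{(q)}-\Psi(1)\phi^{(q)}\|_2\le C\sum_l|\psi_l|\min(l,q)^{d+1/2}\le Cq^{d+1/2-s_*},
\]
and \eqref{approx} follows. Since $\cS_{k,n}=\kappa_k\int(g^{(n)})^k$ for $k=2,3$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{target}
\sqrt n\,\beta_n=\eta K(d)+O(n^{-s_*}).
\end{equation}

Write $U_t=\sum_ju_j\e_{t-j}$, where $u=b^{(\ell)}-\ell^{-1}b^{(\ell^2)}$. By \eqref{approx}, as $\ell\to\infty$,
\[
\|\ell^{-1}b^{(\ell^2)}\|_3\le C\ell^{2d-1/3}=o(\ell^{d+1/3}),\qquad
\sum_ju_j^3=\ell^{1+3d}\big(m^3I_3(d)+o(1)\big).
\]
As $I_3(d)\ge2/5$, we can choose $\ell_0$ so that this sum is at least $1$ for $\ell\ge\ell_0$. Fix such an $\ell$. The filter defining $U_t$ vanishes at $z=1$, so $\sum u_jz^j$ is a fixed polynomial times $(1-z)^{1-d}\Psi(z)$. Using \eqref{binom} and $\bar d+s_*<1$, we obtain
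\begin{equation}\label{u}
\sum_ju_j^3\ge1,\qquad\sum_j(1+j)^{s_*}|u_j|\le C .
\end{equation}

Let $\gamma(l)=\sum_ju_ju_{j+l}$ and $c(h)=\E U_0U_{h_1}U_{h_2}=\eta\sum_ju_ju_{j+h_1}u_{j+h_2}$. Expanding the square and summing over $h$ first gives
\begin{equation}\label{bico}
G:=\sum_l\gamma(l)^3=\sum_h\Big(\sum_ju_ju_{j+h_1}u_{j+h_2}\Big)^2,\qquad\sum_hc(h)^2=\eta^2G .
\end{equation}
By \eqref{u}, $1\le G\le C$, and $c(0)$ has the sign of $\eta$ with $|c(0)|\ge|\eta|$. Also
\[
\sum_h(1+|h|)^{s_*}|c(h)|\le C|\eta|,\qquad\sum_l(1+|l|)^{s_*}|\gamma(l)|\le C .
\]

\emph{Step 2: the statistics $\hat Q$ and $\hat G$.} A product of two or three innovations at fixed lags is independent of all but at most nine of its translates. An average of $M$ consecutive translates therefore has variance at most $C/M$, whatever the lags.

Let $e_i(h)=\hat c_i(h)-c(h)$. Let $e_i'(h)$ be the corresponding centered quantity when $u_j$ is replaced by $u_j1_{\{j\le M/2\}}$. Expanding in the innovations and using Minkowski's inequality and \eqref{u}, we get
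\begin{equation}\label{entry}
\begin{gathered}
\|e_i(h)\|_2+\|e_i'(h)\|_2+\|\hat\gamma(l)-\gamma(l)\|_2\le Cn^{-1/2},\\
\|e_i(h)-e_i'(h)\|_2\le Cn^{-1/2-s_*}.
\end{gathered}
\end{equation}

Fix $1\le H\le\sqrt n$. For large $n$, the vectors $(e_1'(h))_{|h|\le H}$ and $(e_2'(h))_{|h|\le H}$ depend on disjoint sets of innovations. They have the same covariance matrix $\Sigma$. We claim that
\begin{equation}\label{count}
\sum_{|h|,|h'|\le H}|\Sigma(h,h')|\le CH^2/n .
\end{equation}
Since $\|u\|_1\le C$, it suffices to show the following. For fixed $j_1,\dots,j_6$, at most $CH^2$ values of $(t,h,h')$ give a nonzero covariance between the products of innovations with indices
\[
(-j_1,\ h_1-j_2,\ h_2-j_3)\quad\text{and}\quad(t-j_4,\ t+h_1'-j_5,\ t+h_2'-j_6).
\]
The two triples must share an index. This confines $t$ to nine intervals of length $O(H)$, so each of the six indices ranges over $O(H)$ values. Each index must also occur at least twice among the six. Hence they take at most three distinct values, one of which is $-j_1$. This leaves $O(H^2)$ possibilities for the six indices, and they determine $(t,h,h')$. This proves \eqref{count}.

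By independence, \eqref{entry} and \eqref{count},
\[
\E\Big(\sum_{|h|\le H}e_1'(h)e_2'(h)\Big)^2=\sum_{h,h'}\Sigma(h,h')^2\le CH^2/n^2 .
\]
Now write $\hat c_1\hat c_2=c^2+c(e_1+e_2)+e_1'e_2'+(e_1e_2-e_1'e_2')$ and sum over $|h|\le H$. The four terms give, in order,
\begin{equation}\label{Q}
\E|\hat Q(H)-\eta^2G|\le C\big(\eta^2H^{-2s_*}+|\eta|n^{-1/2}+H/n+H^2n^{-1-s_*}\big).
\end{equation}
Put $\delta_l=\hat\gamma(l)-\gamma(l)$ for $|l|\le\sqrt n$. Then
\[
|\hat G-G|\le C\sum_l\gamma(l)^2|\delta_l|+C\Big(\sum_l\delta_l^2\Big)^{3/2}+\sum_{|l|>\sqrt n}|\gamma(l)|^3 .
\]
This is $O_P(n^{-1/2}+n^{-3/4}+n^{-3s_*/2})=O_P(n^{-s_*})$.

\emph{Step 3: the estimator $\hat\eta$.} Let $\zeta=\max(|\eta|,n^{-1/2})\le C$. By \eqref{entry}, the event $|e_1(0)|\le A_0n^{-1/2}$ has probability at least $1-C/A_0^2$. On this event,
\[
\zeta\sqrt n/A\le\hat H\le A\zeta\sqrt n
\]
for some $A=A(A_0)$. The upper bound follows from $|c(0)|\le C|\eta|$. The lower bound follows from $|\hat c_1(0)|\ge|\eta|/2$ if $|\eta|\ge2A_0n^{-1/2}$, and from $\hat H\ge1$ otherwise.

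This deterministic interval contains at most $1+2\log_2A$ powers of two. At each of them the right side of \eqref{Q} is at most $C_A\zeta n^{-s_*}$, because $s_*\le1/2$. A union bound and the estimate for $\hat G$ give
\[
\hat\eta^2-\eta^2=O_P(\zeta n^{-s_*}).
\]
If $|\eta|\ge n^{-1/2}$, divide by $|\eta|$. Otherwise use $\big||\hat\eta|-|\eta|\big|\le|\hat\eta^2-\eta^2|^{1/2}$. In both cases $|\hat\eta|-|\eta|=O_P(n^{-s_*})$. The sign of $\hat\eta$ can be wrong only if $|\eta|\le|e_1(0)|$. Hence
\[
|\hat\eta-\eta|\le\big||\hat\eta|-|\eta|\big|+2|e_1(0)|=O_P(n^{-s_*}).
\]

\emph{Step 4: the estimator $\hat d$.} Write $Y_t^{(q)}=\sum_jy_j\e_{t-j}$ and $V(q)=\sum_jy_j^2$. For $0<\lambda\le\pi$ we have $|\sum_jy_je^{ij\lambda}|^2=q^{2J+2d}\chi(q\lambda)\varphi(\lambda)$, where
\[
\chi(x)=\frac{(2\sin(x/2))^{2J+2}}{x^{2J+2d}},\qquad
\varphi(\lambda)=|\Psi(e^{i\lambda})|^2\Big(\frac\lambda{2\sin(\lambda/2)}\Big)^{2J+2d}.
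\]
The function $\chi$ is bounded, and $\int_0^\infty(1+x^s)\chi(x)dx\le C$ because $2J>s+1$. The inequality $|e^{ix}-\sum_{0\le l<s}(ix)^l/l!|\le C|x|^s$ gives $\varphi(\lambda)=\sum_{0\le l<s}\varphi_l\lambda^l+O(\lambda^s)$, with bounded $\varphi_l$ and $\varphi_0\ge L^{-2}$. Therefore
\[
q^{1-2J-2d}V(q)=\frac1\pi\int_0^{\pi q}\chi(x)\varphi(x/q)dx=\sum_{0\le l<s}v_lq^{-l}+O(q^{-s}),
\]
where the $v_l$ are bounded and independent of $q$, and $v_0\ge c$. The logarithm of this expression has an expansion of the same form. The weights satisfy $\sum_i\omega_i2^{-il}=0$ for $0\le l<J$, and $\sum_ii\omega_i=1$. So
\[
\sum_i\omega_i\log_2V(2^iq)=2J+2d-1+O(q^{-s}).
\]
By Parseval's identity,
\begin{align*}
\sum_h\big|\mathrm{Cov}\big((Y_0^{(q)})^2,(Y_h^{(q)})^2\big)\big|
&\le2V(q)\sup_\lambda\Big|\sum_jy_je^{ij\lambda}\Big|^2+|\kappa_4|V(q)^2\\
&\le CqV(q)^2 .
\end{align*}
Thus $\hat V(q)/V(q)=1+O_P(\sqrt{q/n})$, and $\hat d-d=O_P(q^{-s}+\sqrt{q/n})=O_P(\tau_n)$.

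\emph{Step 5: conclusion.} The integral $\int_0^\infty\{((1+x)^d-x^d)/d\}^kdx$ converges locally uniformly for complex $d$ with $-1/k<\mathrm{Re}\,d<1-1/k$, the singularity at $d=0$ being removable. So $K$ is real analytic on $(-1/3,1/2)$, and $I_k(d)=1-kd+O(d^2)$ for $k=2,3$. It follows that $K'(0)=0$. Hence
\[
|\hat\eta K(\hat d)-\eta K(d)|\le C|\hat\eta-\eta|+C|\eta|\big(d+|\hat d-d|\big)|\hat d-d| .
\]
Steps 3 and 4, together with \eqref{target} and $\tau_n^2\le n^{-s_*}$, complete the proof. \qed

\subsection{Proof of Theorem \ref{T3}}
We use Le Cam's two point bound with Pinsker's inequality (cf. Tsybakov (2009), Chapter 2). If two laws of the sample have Kullback--Leibler divergence at most $1/2$ and their targets differ by at least $2x$, then every estimator errs by at least $x$ with probability at least $1/4$ under one of them.

Let $F$ be the law of $(\xi+\mathcal N)/\sqrt2$, where $\mathcal N$ is standard normal and $\xi$ is an independent standardized two point variable. For symmetric $\xi$ the sixth moment of $F$ is $9.5$. We take $\xi$ slightly asymmetric, so that $F$ has third moment $\eta\ne0$ and sixth moment at most $10$. Conditioning on $\xi$ shows that the translate of $F$ by $x$ has divergence at most $x^2$ from $F$.

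For the second assertion, let $\check F$ be the reflection of $F$ and $F_x=(1/2+x)F+(1/2-x)\check F$. An i.i.d. sample from $F_x$ belongs to $\mathcal P$, with $d=0$ and $\sqrt n\beta_n=2x\eta$. Since $|dF_x/dF_0-1|\le2x$, its divergence from the sample with $x=0$ is at most $4nx^2$. Take $x=n^{-1/2}/4$.

For the first assertion, note that $K(0)=1$, and that $K(d)\to0$ as $d\uparrow1/2$ because $I_2(d)\to\infty$ while $I_3(d)$ stays bounded. As $K$ is analytic, there is $d\in(d_1,d_2)$ with $K'(d)\ne0$. Let $q=\lceil n^{1/(2s+1)}\rceil$, $\varrho=1-1/q$ and $\delta=c_0q^{-s}$, with $c_0>0$ small. From the same innovations, with law $F$, build $X^0$ and $X^1$ with transfer functions
\[
\mathcal A_0(z)=(1-z)^{-d},\qquad\mathcal A_1(z)=(1-z)^{-d-\delta}(1-\varrho z)^\delta .
\]
For $\Psi(z)=(1-\varrho z)^\delta$, \eqref{binom} gives $\sum_{j\ge1}(1+j)^s|\psi_j|\le C\delta q^s=Cc_0$, and $\Psi(1)=q^{-\delta}\to1$. So both processes belong to the required subclass for large $n$. By \eqref{target} and $n^{-s_*}=o(\tau_n)$, their targets differ by at least $c\tau_n$. It remains to bound the divergence.

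Write $(1-z)^d=\sum_j\pi_jz^j$ and define
\[
e_t=\sum_{j=0}^{t-1}\pi_j(X^1_{t-j}-X^0_{t-j})\quad(1\le t\le n),\qquad e_t=0\quad(t\le0).
\]
Inverting this triangular system gives $X^1_t=\mathcal A_0(B)(\e_t+e_t)$ for $1\le t\le n$. So the two samples are the same function of $(\e_t+e_t)_{t\le n}$ and of $(\e_t)_{t\le n}$, respectively. Since $\mathcal A_0(0)=\mathcal A_1(0)$, the variable $e_t$ is a function of $(\e_j)_{j<t}$. By induction, $(\e_j)_{j<t}$ and $(\e_j+e_j)_{j<t}$ generate the same $\sigma$-field. The chain rule and the data processing inequality then bound the divergence of the two samples by $\sum_{t=1}^n\E e_t^2$.

For $z=e^{i\lambda}$ with $0<|\lambda|\le\pi$, put
\[
\Theta(\lambda)=\frac{\mathcal A_1(z)}{\mathcal A_0(z)}-1=(1+w)^\delta-1,\qquad w=\frac z{q(1-z)} .
\]
Here $\mathrm{Re}\,w=-1/(2q)$, so $|1+yw|\ge c(1+y|w|)$ for $0\le y\le1$. Fix $0<\nu<1/2-d$. Once $\delta\le\nu$,
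\[
|\Theta(\lambda)|\le C\delta\int_0^{|w|}(1+y)^{\delta-1}dy\le C\delta\min\big(|q\lambda|^{-1},|q\lambda|^{-\nu}\big).
\]
By \eqref{binom}, $|\sum_{j<t}\pi_je^{ij\lambda}|\le|\lambda|^d+2t^{-d}$. Hence
\[
\E e_t^2\le C\int_{-\pi}^\pi\big(1+|t\lambda|^{-2d}\big)|\Theta(\lambda)|^2d\lambda\le C\frac{\delta^2}q\Big(1+\Big(\frac qt\Big)^{2d}\Big).
\]
Summing over $t\le n$ gives at most $Cn\delta^2/q\le Cc_0^2$, which is below $1/2$ for small $c_0$. \qed

\end{document}
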